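# Forging Granger Causality in Irregularly Sampled Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Lab tests are ordered on suspicion, so a Granger causal graph learned from a medical record may reflect the ordering policy as well as the physiology. The usual reassurance is that a policy which reacts only to recorded data is *ignorable*. We examine this reassurance for binary discrete Hawkes networks of fixed memory depth, with ordering probabilities bounded away from zero. For the linear and logistic links it is statistically valid: maximum likelihood recovers all coefficients from a record of polynomial length without knowing the policy.

Our main result is that it fails computationally, assuming the hardness of learning with errors. For every efficiently computable link with derivative between two positive constants, we construct stable, purely excitatory networks of memory depth two in which an ignorable policy creates or erases prescribed source-to-target edges of *constant* weight. No polynomial-time algorithm can distinguish a polynomially long record from that of the forged network sampled completely at random. For non-ignorable policies the forgery is unconditional.

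We also identify edges that cannot be forged. In a stable network, under any policy that depends only on the past, a coefficient can be estimated to any fixed accuracy in polynomial time from a logarithmically long record if its lag is one or its source has bounded outgoing weight.

## 1 Introduction

A Granger causal graph lets a clinician see which physiologic derangements contributed to an alarm. The explanation is useful only if its edges describe the patient. In an intensive care unit this is not automatic, because the people who are watching the patient decide which measurements exist.

Wei et al. [2021] fit such a graph to sepsis-associated derangements with a generalized linear model, the discrete Hawkes network. They bound the error of a variational inequality (VI) estimator for general monotone links. The bound concerns fully observed series, and missing lab values are filled forward in their experiments. They close by warning that the suspicion behind a lab order may be absent from the data.

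The classical remedy is to record whatever drives the suspicion. If orders depend only on the record, the data are missing at random and the policy factors out of the likelihood [Rubin, 1976]. This is the justification for EM, multiple imputation and Bayesian smoothing. It leaves open whether any *feasible* method inherits the guarantee.

In this work, we show that in the worst case none does. The table gives the answer to the following question, for the linear or logistic link with memory depth two: can every coefficient be estimated to a small fixed accuracy from a record whose length is polynomial in the number of series?

| Ordering of tests | Unlimited computation | Polynomial time |
|---|---|---|
| Randomly drawn routine tests are flagged | Yes | Yes (Theorem 1a) |
| Driven by the record (ignorable) | Yes (Theorem 1b) | **No**, under learning with errors (Theorem 2b) |
| Driven by unrecorded past states | No (Theorem 2a) | No |

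The lower bounds hold for general links. They concern edges of constant weight, so they exclude uniform consistency along every polynomial sample size. They persist when every ordering probability is arbitrarily close to one constant, and when the analyst is told the two candidate networks.

The proof has three steps.

1. A direct effect differs only slightly from an effect relayed through many weak edges.
2. A policy that knows a few unrecorded parents of a node can cancel this difference exactly.
3. The network itself can write an encryption of those parents into the record. A policy that decrypts them is ignorable, but an efficient analyst cannot use what it knows.

The first step needs a lag of at least two and a source with large outgoing weight. Theorem 3 shows that, in stable networks, both are necessary for forging a constant-weight edge.

**Related work.** Efficient estimators under data-independent missingness are known for linear regression [Loh and Wainwright, 2012], Bernoulli autoregression [Mark et al., 2019], Ising models [Goel et al., 2019] and logistic regression [Ray Choudhury et al., 2026]. Theorem 1(a) adapts these ideas and serves as a benchmark. Mossel and Sridhar [2026] recover bounded-degree Hawkes graphs even when some series are unobserved. Our Theorem 3 allows unbounded degrees and state-dependent sampling.

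The closest conceptual predecessor is Robins and Ritov [1997]. They show that ignoring the selection probabilities can preclude uniform consistency when the outcome model is infinite-dimensional. Our model is parametric and correctly specified, and the obstruction is computational. Montanari [2015] and Bresler et al. [2014] found a computational failure of another classical principle, reduction to sufficient statistics. Koyuncu et al. [2023] mislead causal structure learners through an adversary who sees the complete data and deletes entries. Verchand et al. [2026] give evidence of statistical–computational gaps when data are missing *not* at random. In Theorem 2(b) the data are exactly missing at random.

Cryptographic lower bounds for learning go back at least to Kearns and Valiant [1994]. We use the lossy trapdoor functions of Peikert and Waters [2008]. Our additional task is to run one inside a noisy network that cannot reduce modulo an integer and that reveals a constant fraction of its variables.

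## 2 Problem set-up and sampling model

### 2.1 Discrete Hawkes network

**Model formulation.** There are $N_1$ binary series $y_t^{(i)}$, $t=1,\dots,T$, with a known history at times $t\le0$ and a fixed memory depth $d$. Let $w_t\in\mathbb R^N$, $N=1+dN_1$, consist of a constant $1$ and the values at times $t-1,\dots,t-d$. Given the past, the values at time $t$ are independent, with

$$\mathbb P(y_t^{(i)}=1\mid\text{past})=g(w_t^\top\theta_i),\qquad w_t^\top\theta_i=\nu_i+\sum_{j=1}^{N_1}\sum_{\tau=1}^d\alpha_{ij\tau}\,y^{(j)}_{t-\tau}. \tag{1}$$

We call $w_t^\top\theta_i$ the *predictor* of node $i$, and $\sum_{j,\tau}|\alpha_{ij\tau}|$ its *row sum*.

**Assumption 1.** The link $g$ is known and maps a compact interval $J$ of length $|J|>0$ into $[\delta,1-\delta]$, where $\delta>0$. It satisfies $0<m_g\le g'\le M_g$ and can be evaluated in time polynomial in the number of bits required. Each $\theta_i$ lies in the set $\Theta$ of parameters whose predictor belongs to $J$ for every binary history.

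Thus $\|\theta_i\|_1\le\Lambda:=|J|+\max_{v\in J}|v|$. We write $\sigma^2=\delta(1-\delta)$. Real numbers are computed to polynomially many bits, and we suppress the resulting exponentially small errors.

**Granger causality.** Node $j$ Granger-causes node $i$ if $\alpha_{ij\tau}\ne0$ for some $\tau$. An important quantity will be the *fan-out* of $j$ before lag $\tau$:

$$W_{j\tau}=\sum_{u=1}^{N_1}\sum_{\tau'<\tau}|\alpha_{uj\tau'}|.$$

In particular, $W_{j1}=0$.

### 2.2 Irregularly sampled series

Let $R_t^{(i)}=\mathbf 1\{V_t^{(i)}\le\pi_t^{(i)}\}$ indicate that test $i$ is ordered at time $t$, where the $V_t^{(i)}$ are i.i.d. uniform on $[0,1]$. The analyst sees the *chart* $(R_t^{(i)},R_t^{(i)}y_t^{(i)})_{i,\,t\le T}$.

A *policy* specifies the propensities $\pi_t^{(i)}$ as functions of earlier values, earlier orders and a private random seed $U$. The series $y$, the array $V$ and the seed $U$ are independent. Let $\mathcal F_t$ be generated by $U$ and by $y,V$ up to time $t$.

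**Assumption 2.** All propensities are at least a known constant $p_0>0$.

A general policy may use past values that were never measured, which models unrecorded suspicion. A policy is *ignorable* if it uses only $U$ and the earlier chart. It is *uniform* if $\pi_t^{(i)}\equiv p$.

## 3 Parameter estimation with variational inequality and likelihood

Let $\mathcal L(\theta)$ be the probability under (1) that the recorded entries take their recorded values, with their positions treated as fixed. This function does not involve the policy.

Call a test *routine* if $V_t^{(i)}\le p_0$. Routine tests are always ordered, but the chart does not say which tests they are.

**Theorem 1 (Polynomially long charts suffice).** *Let Assumptions 1 and 2 hold, and let $g$ be linear or logistic. There is a constant $C=C(g,J,d,p_0)$ such that, for $\epsilon\in(0,1)$, each of the following holds with probability at least $1-\epsilon$.*

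*(a) Under any policy, if routine tests are flagged, a polynomial-time VI estimator satisfies*

$$\|\hat\theta-\theta\|_\infty\le CN^{d+1/2}\sqrt{\log(2N/\epsilon)/T}.$$

*(b) Under any ignorable policy, and without flags, every maximizer of $\mathcal L$ over $\Theta^{N_1}$ satisfies*

$$\|\hat\theta-\theta\|_\infty\le CN^{d+3/2}\sqrt{\log(2NT/\epsilon)/T}.$$

The proof is in Appendix A.1.

**Remarks.** (i) Logged propensities are as good as flags, since one can flag each ordered test with probability $p_0/\pi_t^{(i)}$. (ii) Under an ignorable policy, the flags leave every likelihood ratio unchanged. The next section shows that they can nevertheless decide whether estimation is feasible.

## 4 Forged edges and lower bounds

**A family of networks.** Let $\nu_0$ be the midpoint of $J$. Fix $0<\rho\le|J|/6$ and an integer $\Delta\ge1$, and put

$$\mu=g(\nu_0),\qquad\mu'=g(\nu_0+\rho),\qquad\beta=\rho(\mu'-\mu)/\Delta.$$

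A *root* is a node with constant predictor $\nu_0$. For a size parameter $k$, the network has four kinds of nodes.

- There are $k$ *sources* $z^{(j)}$, which are roots.
- There are $k$ *targets* $y^{(i)}$. We fix a set $\mathcal H$ of source–target pairs in which each target occurs at most $\Delta$ times.
- Each target $i$ has its own $k$ *side bits* $x^{(i,l)}$, which are roots.
- Each pair $(j,i)\in\mathcal H$ has its own $k^5$ *relays*, with predictor $\nu_0+\rho z_{t-1}^{(j)}$.

Let $\hat z_t^{(j,i)}$ be the average of the relays of $(j,i)$, minus $\mu$, divided by $\mu'-\mu$. Its conditional mean is $z_{t-1}^{(j)}$.

Take $\mathcal G\subseteq\mathcal H$ and a real $k\times k$ matrix $B$ with $\|B\|:=\max_i\sum_j|B_{ij}|\le\rho$. In the network $\theta(\mathcal G,B)$, target $i$ has predictor

$$\nu_0+\frac\rho k\sum_{l=1}^kx_{t-2}^{(i,l)}+\beta\sum_{j:(j,i)\in\mathcal G}z_{t-2}^{(j)}+\beta\sum_{j:(j,i)\in\mathcal H\setminus\mathcal G}\hat z_{t-1}^{(j,i)}+\sum_{j=1}^kB_{ij}y_{t-2}^{(j)}. \tag{2}$$

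The given history is zero, except that $\lfloor\mu k^5\rfloor$ relays of each pair equal one at time $0$.

The Granger edges from sources to targets are exactly $\mathcal G$, and their weight $\beta$ does not depend on $k$. The other pairs of $\mathcal H$ act only through relays. The graph among the targets is $B$. All predictors lie in $J$ and all row sums are at most $3\rho$, which may be as small as we like. When $B=0$, the network is acyclic and purely excitatory.

We use the standard learning with errors (LWE) assumption with polynomial modulus. It is supported by quantum reductions from worst-case lattice problems [Regev, 2009, Peikert et al., 2017].

**Assumption 3 (LWE).** Let $q$ be a power of two with $n^4\le q\le n^{O(1)}$, and let $m\le n^{O(1)}$. Let $\mathsf A\in\mathbb Z_q^{n\times m}$ and $s\in\mathbb Z_q^n$ be uniform, and let $e\in\mathbb Z^m$ have independent $\mathcal N(0,n)$ entries rounded to integers. Then polynomial-size circuits distinguish $(\mathsf A,s^\top\mathsf A+e^\top\bmod q)$ from uniform with advantage $n^{-\omega(1)}$.

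Here the *advantage* of a circuit is the absolute difference between its acceptance probabilities under the two laws.

**Theorem 2 (Forgery).** *Let Assumption 1 hold. Fix $\rho,\Delta$ as above, $p\in(0,1)$ and $0<\gamma<\min(p,1-p)$. There are constants $c,C>0$ with the following property. Let $k\ge C$, let $\mathcal G,\mathcal G'\subseteq\mathcal H$ be arbitrary, let $\|B\|\le c/\sqrt k$, and put*

$$\varepsilon(k,T)=CkTe^{-ck}+C/k.$$

*(a) There is a policy with propensities in $[p-\gamma,p+\gamma]$ under which the chart of $\theta(\mathcal G,0)$ is within total variation distance $\varepsilon(k,T)$ of the chart of $\theta(\mathcal G',B)$ under the uniform policy.*

*(b) Let Assumption 3 hold, with $k\le n$ and $T\le n^{O(1)}$. One can randomly generate an extension of both networks by the same $n^{O(1)}$ nodes, together with an **ignorable** policy of polynomial circuit size and propensities in $[p-\gamma,p+\gamma]$, such that:*

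- *the new weights are nonnegative, have row sums at most $\rho$, create no cycles, and leave the old predictors unchanged;*
- *a polynomial-size circuit, even given the weights of both networks, has advantage at most $\varepsilon(k,T)+n^{-\omega(1)}$ in distinguishing the chart of the extended $\theta(\mathcal G,0)$ under this policy from the chart of the extended $\theta(\mathcal G',B)$ under the uniform policy.*

**Corollary 1.** *Let Assumptions 1 and 3 hold, take $d=2$ and $\Delta=1$, and let $T=T(N_1)\ge N_1$ be any polynomial. Consider any polynomial-time estimator. For infinitely many $N_1$, each event below has probability at least $1/3$ for some acyclic, purely excitatory network with row sums at most $3\rho$ and some ignorable policy with propensities in $[p-\gamma,p+\gamma]$:*

1. *a coefficient $\alpha_{ij2}$ with $W_{j2}=O(\log^5T)$ is estimated with error at least $\beta/2$;*
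2. *a coefficient $\alpha_{ij2}$ with $W_{j2}=0$ is estimated with error at least $c'/\sqrt{\log T}$, where $c'>0$ is a constant.*

*If non-ignorable policies are allowed, this holds for all estimators and without Assumption 3.*

The proofs are in Appendices A.2–A.4.

**Remarks.** (i) The forgery covers the entire chart, including the pattern of orders. When $\varepsilon(k,T)\to0$, efficient goodness-of-fit tests and tests for informative missingness have asymptotically no power against it. (ii) For the linear and logistic links, Theorem 1(b) shows that the two charts in part (b) are statistically distinguishable once $T$ is a large enough polynomial, provided $\mathcal G\ne\mathcal G'$. The obstruction is therefore purely computational. (iii) A strong forged edge is a shortcut of a real indirect path. The weaker graph $B$ needs no underlying path, and it may contain cycles and inhibitory edges.

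## 5 Non-asymptotic error bound for arbitrary policies

We now show that a large fan-out is necessary for a strong forgery.

**Assumption 4 (Stability).** For a known $\kappa\in(0,1)$, every row sum is at most $\kappa/M_g$.

**Estimation method.** A *site* $(u,l)$ stands for node $u$ at lag $l\ge1$. For integers $L\ge d$ and $Z\ge2$, let $\mathcal S$ be the family of sets of sites that have at most $Z^l$ sites at each lag $l\le L$ and none at larger lags.

Fix $(i,j,\tau)$, a set $S$ of sites, and $b\in\{0,1\}$. Among the times $t\le T$ divisible by $L+1$, keep those at which:

- node $i$ is recorded;
- site $(j,\tau)$ is recorded with value $b$;
- every other site of $S$ is recorded with value $0$.

Average $y_t^{(i)}$ over these times, clip the result to $g(J)$, and apply $g^{-1}$. Call the result $\hat\varphi_b(S)$, with an arbitrary value if no time is kept. Define

$$\hat\alpha_{ij\tau}=\min_{S\in\mathcal S}\,\max_{S'\in\mathcal S}\,\big[\hat\varphi_1(S\cup S')-\hat\varphi_0(S\cup S')\big]. \tag{3}$$

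The search over conditioning sets is in the spirit of Bresler et al. [2008]. The geometric growth $Z^l$ is needed because each order can select on everything that happened before it.

**Theorem 3 (Edges that cannot be forged).** *Let Assumptions 1, 2 and 4 hold, and fix $\eta\in(0,1)$. There are $L,Z,C$, depending only on $\eta,d,p_0,\delta,m_g,M_g,\kappa$, such that (3) is computable in $O(N^CT)$ operations and the following holds under every policy, ignorable or not. If $T\ge C\log(2N/\epsilon)$, then with probability at least $1-\epsilon$,*

$$|\hat\alpha_{ij\tau}-\alpha_{ij\tau}|\le\eta\,(1+W_{j\tau})\qquad\text{for all }i,j,\tau.$$

The proof is in Appendix A.5.

**Remarks.** (i) No bound on the degrees is assumed. (ii) Under LWE, there is a dichotomy in the memory depth for stable networks with unknown ignorable ordering. All coefficients can be estimated to any fixed accuracy in polynomial time when $d=1$, and they cannot when $d\ge2$. (iii) Corollary 1 shows that the term $W_{j\tau}$ cannot be removed. It also shows that the required chart length cannot be polynomial in $1/\eta$, even when $W_{j\tau}=0$.

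## 6 Discussion

Recording everything that drives lab orders solves the statistical problem for the linear and logistic links, but under LWE it does not solve the computational one. Flagging randomly drawn routine tests, or logging the propensities, solves both. Without such information, strong edges in a stable network can still be recovered at lag one and from sources of bounded fan-out.

These are worst-case results. The hard networks are engineered and very large, and we do not suggest that clinicians follow such policies. They show that a guarantee for an efficient method needs assumptions beyond ignorability, positivity, stability and correct specification. The constants in Theorem 3 are also far too large for practice.

We have treated binary series, and orders that cannot depend on the value about to be measured. Two questions remain open: what happens for fan-outs between a constant and $\log^5T$, and whether an ignorable policy can obstruct efficient estimation when *every* node has bounded fan-out.

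## A Technical details

### A.1 Proof of Theorem 1

**Lemma 1.** *For $t>d$, we have $\mathbb E[w_tw_t^\top\mid\mathcal F_{t-d-1}]\succeq\lambda I$, where $\lambda=(d+1)^{-1}(1+\sqrt N/\sigma)^{-2d}$.*

*Proof.* Split a vector $v$ into its intercept $v_0$ and lag blocks $v_1,\dots,v_d$. Put $Y_\tau=v_0+\sum_{s\ge\tau}v_s^\top y_{t-s}$, and let $\|Y_\tau\|$ denote the conditional $L^2$ norm.

The coordinates of $y_{t-\tau}$ are independent given their past, with variances at least $\sigma^2$. Hence $\|Y_\tau\|\ge\sigma\|v_\tau\|_2$, and

$$\|Y_{\tau+1}\|\le\|Y_\tau\|+\sqrt N\|v_\tau\|_2\le(1+\sqrt N/\sigma)\|Y_\tau\|.$$

Since $Y_{d+1}=v_0$, each of the $d+1$ blocks has norm at most $(1+\sqrt N/\sigma)^d\|Y_1\|$. ∎

*Proof of part (a).* For the linear link let $\psi(y,v)=v-y$. For the logistic link we use the interaction screening score of Vuffray et al. [2016],

$$\psi(y,v)=(1-y)e^{v/2}-ye^{-v/2}.$$

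If $y\sim\mathrm{Bernoulli}(g(v^*))$, the latter has mean $2\sqrt{g(v^*)(1-g(v^*))}\sinh((v-v^*)/2)$. In both cases,

$$(v-v^*)\,\mathbb E\psi(y,v)\ge\sigma(v-v^*)^2. \tag{4}$$

Write $w_t\psi(y_t^{(i)},w_t^\top\vartheta)$ as a multilinear polynomial in the binary variables. Replace each variable by its value times its flag divided by $p_0$, and call the result $\hat F_t(\vartheta)$. The flags are i.i.d. and independent of the series, so $\hat F_t(\vartheta)$ is unbiased given the series and $\mathcal F_{t-d-1}$.

For $\|\vartheta\|_1\le\Lambda$, the coordinates of $\hat F_t(\vartheta)$ are bounded by a constant $M_\psi$. In the linear case take $M_\psi=(\Lambda+1)/p_0^2$. In the logistic case use $e^{aw}=1+(e^a-1)w$ for binary $w$, together with $1+(e^{|a|}-1)/p_0\le e^{|a|/p_0}$. This gives $M_\psi=2p_0^{-2}e^{\Lambda/(2p_0)}$, and the product form is computable in polynomial time.

We solve the VI by stochastic approximation [Juditsky and Nemirovski, 2019]. Let $t_h$ be the ends of consecutive blocks of length $d+1$, and let $\Pi$ be the Euclidean projection onto the $\ell_1$ ball of radius $\Lambda$. Start at zero and set

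$$\vartheta_h=\Pi\Big(\vartheta_{h-1}-\frac{\hat F_{t_h}(\vartheta_{h-1})}{\sigma\lambda(h+1)}\Big).$$

Put $A=NM_\psi^2/(\sigma\lambda)^2=O(N^{2d+1})$. By (4) and Lemma 1, the error $e_h=\mathbb E\|\vartheta_h-\theta_i\|_2^2$ satisfies

$$e_h\le\Big(1-\frac2{h+1}\Big)e_{h-1}+\frac A{(h+1)^2}.$$

Induction gives $e_h\le A/(h+1)$ for $h\ge1$. This also holds conditionally on everything before the run.

Perform $b=\lceil8\log(2N/\epsilon)\rceil$ consecutive runs of $h=\lfloor T/(b(d+1))\rfloor$ blocks each, and take the coordinatewise median. If $h=0$, the claimed bound is trivial. Otherwise each run has error above $2\sqrt{A/(h+1)}$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half of the runs do so with probability at most $e^{-b/8}$. A union bound over $i$ finishes the proof. ∎

*Proof of part (b).* We turn tests into likelihood bounds, as in Schwartz [1965]. Fix $U$ and $V$. By ignorability and induction on time, the trajectories that produce a given attainable chart are exactly those that agree with its recorded values. Hence the likelihood ratio of $(U,V,\text{chart})$ under $\theta'$ and $\theta$, with the same policy, is $\mathcal L(\theta')/\mathcal L(\theta)$.

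Take a sup-norm net $\mathcal N\subset\Theta^{N_1}$ of mesh $\min(1,\delta/(2M_g))/(TN^2)$, with $\log|\mathcal N|=O(N^2\log(2NT))$. Moving to a nearest net point changes the log-probability of each complete trajectory by at most $1/2$. It therefore changes $\mathcal L$ by a factor less than $2$.

Let $r$ be the error bound of part (a) at level $\epsilon'=\epsilon/(3|\mathcal N|)$. Let $E$ be the event that the estimator of part (a) is within $r$ of $\theta$. This event is determined by $V$ and the chart. If $\|\theta'-\theta\|_\infty>2r$, then

$$\mathbb P_\theta\big(\mathcal L(\theta')\ge\mathcal L(\theta)/2\big)\le\mathbb P_\theta(E^c)+2\,\mathbb P_{\theta'}(E)\le3\epsilon'.$$

With probability at least $1-\epsilon$, no such net point has likelihood at least $\mathcal L(\theta)/2$. Every maximizer is then within $2r$ plus the mesh of $\theta$. ∎

### A.2 The forging rule and proof of Theorem 2(a)

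An *input* $\omega$ consists of the chart of all non-target nodes, the values of all sources, relays and side bits, and a mark, *sealed* or *unsealed*, for each side bit at each time. The sources and relays follow the model and are ordered uniformly, independently of the rest of the input.

We call the law of $\omega$ *ideal* if:

- the marks are independent, and each is sealed with probability at least $3(1-p)/4$;
- given everything else in $\omega$, the sealed bits are i.i.d. Bernoulli$(\mu)$.

We define two randomized maps from inputs to charts. The map $\mathsf M$ generates the targets from (2) with $(\mathcal G',B)$ and orders them uniformly. The map $\mathsf F$ generates them with $(\mathcal G,0)$ and orders them by the following rule.

**The rule.** The rule keeps a private *shadow* trajectory $\tilde y$ of the targets. The shadow equals the true value whenever the target is ordered.

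Let $r=\lceil(1-p)k/2\rceil$. Call a group of relays *balanced* at a given time if the sum of its ordered members is within $k^3$ of its mean given the source and the orders. For $t\ge3$, call $(i,t)$ *regular* if at least $r$ side bits of $i$ are sealed at time $t-2$ and all relay groups of $i$ are balanced at time $t-1$.

At a regular pair, let $X$ be the sum of the first $r$ sealed bits. Define $G(s)$ as the probability that $y_t^{(i)}=1$ under $(\mathcal G,0)$ when $X=s$. In this probability the other side bits, the sources and the ordered relays keep their actual values, and the unordered relays are averaged out given the sources. Define $G'(s)$ in the same way under $(\mathcal G',B)$, with $\tilde y_{t-2}$ in place of $y_{t-2}$.

For $X^*\sim\mathrm{Bin}(r,\mu)$, put

$$\bar G=\mathbb EG(X^*),\qquad\bar G'=\mathbb EG'(X^*),$$

$$\phi(s)=\mathbf 1\{s>r\mu\}-\mathbb P(X^*>r\mu),\qquad\Gamma=\mathbb E[\phi(X^*)G(X^*)].$$

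The rule orders the target with propensity

$$\pi_t^{(i)}=p\Big(1+\phi(X)\,\frac{\bar G'-\bar G}{\Gamma}\Big). \tag{5}$$

If the target is not ordered, its shadow is drawn from Bernoulli$(\bar G')$. At all other pairs, including $t\le2$, the propensity is $p$ and an unordered shadow is Bernoulli$(\mu)$.

All relays that enter (2) have the same weight. Each of $G$ and $G'$ is therefore an average over one sum of independent Bernoulli variables, which can be computed by convolution. Hence $\mathsf F$ and $\mathsf M$ have polynomial circuit size.

**Lemma 2.** *For suitable $c,C$ in Theorem 2, the propensities (5) lie in $[p-\gamma,p+\gamma]$. For an ideal input, the laws of $\mathsf F(\omega)$ and $\mathsf M(\omega)$ are within total variation distance $\varepsilon(k,T)$.*

*Proof.* The function $G(s)-m_g\rho s/k$ is nondecreasing, so it has nonnegative covariance with $\phi$. With $Y=X^*-r\mu$, Hölder's inequality gives

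$$\Gamma\ge\frac{m_g\rho}{2k}\,\mathbb E|Y|\ge\frac{m_g\rho}{2k}\,\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{c_0}{\sqrt k}$$

for a constant $c_0>0$, because $\mathbb EY^2\ge\sigma^2r$ and $\mathbb EY^4\le r^2$.

In a balanced group, the centered sum of the unordered relays has expected absolute value at most $k^{5/2}$. Thus the conditional expectation of $|\hat z_{t-1}^{(j,i)}-z_{t-2}^{(j)}|$ is at most $2k^{-2}/(\mu'-\mu)$. By (2),

$$|\bar G'-\bar G|\le M_g\big(\|B\|+2\rho k^{-2}\big).$$

For small $c$ and large $k$ this is at most $\gamma\Gamma$. Since $|\phi|\le1$, the first claim follows.

Let $E$ be the event that all pairs with $3\le t\le T$ are regular and all relay groups are balanced at time $1$. By Hoeffding's inequality,

$$\mathbb P(E^c)\le kT\big(e^{-(1-p)^2k/8}+2\Delta e^{-2k}\big).$$

Condition on the whole input except the unordered relays and the first $r$ sealed bits of each target at each time. This determines $E$ and the non-target chart. Suppose $E$ holds.

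The remaining variables are independent, and each is used at only one pair $(i,t)$. Under $\mathsf F$, given the earlier orders and shadows, the targets at a time $t\ge3$ therefore behave independently, with

$$\mathbb P(R_t^{(i)}=1)=\mathbb E\pi_t^{(i)}=p,$$

$$\mathbb P(R_t^{(i)}=1,\ \tilde y_t^{(i)}=1)=\mathbb E[\pi_t^{(i)}G(X)]=p\,\bar G',$$

$$\mathbb P(R_t^{(i)}=0,\ \tilde y_t^{(i)}=1)=(1-p)\,\bar G'.$$

These are exactly the transition probabilities of the orders and the *true* targets under $\mathsf M$.

At times $t=1,2$, the side bits, sources and targets in (2) come from the given history and are zero. By the choice of the relay history and by balance, each (order, shadow) pair under $\mathsf F$, and each (order, value) pair under $\mathsf M$, is within $O(k^{-2})$ of Bernoulli$(p)\otimes$Bernoulli$(\mu)$. There are $2k$ such pairs, and they are independent.

The two processes can thus be coupled to agree at all times, except with probability $O(1/k)$. The chart is the same function of each process. ∎

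*Proof of Theorem 2(a).* Order the non-target nodes uniformly, and call a side bit sealed when it is not ordered. This input is ideal. The rule uses only past values, past orders and private coins, so it is a policy. Apply Lemma 2. ∎

### A.3 Encrypting a side bit in the network

**The key.** Let $H_\mu=-\log_2\max(\mu,1-\mu)$ and $C_0=\lceil6/((1-p)H_\mu)\rceil$. Put

$$D=2^{\lceil4\log_2n\rceil},\qquad\ell=C_0\log_2D,\qquad q=2^\ell D,\qquad m=n^2\ell,\qquad M=n^{10}.$$

Let $\mathsf G\in\mathbb Z^{n^2\times m}$ be the matrix that cuts $u\in\{0,1\}^m$ into $n^2$ blocks of $\ell$ bits and reads each block as a binary integer.

Draw $\mathsf A\in\mathbb Z_q^{n\times m}$, $\mathsf S\in\mathbb Z_q^{n^2\times n}$ and $\mathsf h\in\mathbb Z_q^m$ uniformly. Draw $\mathsf E\in\mathbb Z^{n^2\times m}$ with entries as in Assumption 3. Define

$$\mathsf K=\begin{pmatrix}\mathsf A&0\\ \mathsf{SA}+\mathsf E+D\mathsf G&0\\ \mathsf h^\top&1\end{pmatrix}\bmod q,$$

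regarded as an integer matrix with entries in $\{0,\dots,q-1\}$.

Except with probability $e^{-\Omega(n)}$, all entries of $\mathsf E$ are at most $n$ in absolute value. In that case, for large $n$,

$$\|\mathsf Eu\|_\infty\le nm<D/2\qquad\text{for all }u\in\{0,1\}^m. \tag{6}$$

**The cell.** To each side bit $x$ we attach its own *cell* of new nodes. All cells share the same $\mathsf K$. A cell contains $m$ roots $u$ and, for each row $a$ of $\mathsf K$, $M$ *padding* roots with sum $P_a$. With $v=(u,x)$ and $\bar c=q(m+1+M)$, put

$$\mathsf c_a=(\mathsf Kv)_a+qP_a\in[0,\bar c].$$

This sum is taken over the integers. For each $a$, the cell also contains $n\bar c^{\,2}$ *readout* nodes, whose predictor at the next time step is $\nu_0+\rho\,\mathsf c_a/\bar c$.

These predictors are linear, with nonnegative weights summing to at most $\rho$. The side bit and all new nodes are ordered uniformly, and the new nodes have zero history.

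**The mark.** The readouts reveal more than $\mathsf Kv\bmod q$, because they also depend on the carries

$$\chi_a=\lfloor(\mathsf Kv)_a/q\rfloor\in\{0,\dots,m\}.$$

Padding makes this leak small, but a long chart could still exploit it. We therefore isolate an event on which the leak vanishes exactly.

Split $P_a=P_a^{\rm obs}+P_a^{\rm hid}$ into its ordered and unordered parts. Given the orders, let $f_a$ be the binomial mass function of $P_a^{\rm hid}$. Put

$$\zeta_a=\chi_a+P_a^{\rm hid},\qquad f_a^-(\zeta)=\min_{0\le s\le m}f_a(\zeta-s).$$

If $x$ is not ordered, mark it sealed with probability $\prod_af_a^-(\zeta_a)/f_a(P_a^{\rm hid})$, which is at most one. Otherwise mark it unsealed.

Given the orders and the recorded roots, with $x$ unordered,

$$\mathbb P(\text{sealed},\ \zeta\mid v)=\prod_af_a^-(\zeta_a). \tag{7}$$

The right side depends on neither $v$ nor $\mathsf K$.

A *use* of a cell consists of its roots and side bit at one time, together with its readouts at the next. Its *record* $\mathsf V$ consists of their chart entries, the mark, and the value of $x$ if it is unsealed. Let $x'=x$ if the bit is unsealed, and let $x'$ be a fresh Bernoulli$(\mu)$ variable if it is sealed.

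**Lemma 3.** *For large $n$, the following hold.*

*(i) Given $\mathsf K$, $\mathsf S$ and the chart entries of a use, one can compute $x$ and its sealing probability in polynomial time, except with probability $e^{-\Omega(n)}$.*

*(ii) For every $\mathsf K$, the bit is sealed with probability at least $3(1-p)/4$.*

*(iii) Under Assumption 3, for polynomially many uses $\iota$, polynomial-size circuits distinguish $(\mathsf K,(\mathsf V_\iota,x_\iota)_\iota)$ from $(\mathsf K,(\mathsf V_\iota,x'_\iota)_\iota)$ with advantage $n^{-\omega(1)}$.*

*Proof.* (i) Average the readouts of row $a$, counting unordered ones as zero. The mean is $p\,g(\nu_0+\rho\mathsf c_a/\bar c)$. Distinct integers $\mathsf c_a$ give means at least $pm_g\rho/\bar c$ apart. By Hoeffding's inequality, all $\mathsf c_a$ are recovered except with probability $e^{-\Omega(n)}$.

Reduce $\mathsf c$ modulo $q$ and subtract $\mathsf S$ times its first block from its second block. This gives $\mathsf Eu+D\mathsf Gu\bmod q$. By (6), rounding to the nearest multiple of $D$ in $\mathbb Z_q$ yields $\mathsf Gu$, and hence $u$. The last coordinate then yields $x$. From $v$, $\mathsf c$ and the chart we obtain $\chi_a$ and $P_a^{\rm hid}$.

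(ii) The function $f_a$ is unimodal, with a mode $\zeta_0$. Thus $f_a^-(\zeta)=f_a(\zeta-m)$ for $\zeta\le\zeta_0$, and $f_a^-(\zeta)=f_a(\zeta)$ for $\zeta\ge\zeta_0+m$. It follows that

$$\sum_\zeta f_a^-(\zeta)\ge1-2m\max f_a.$$

Except with exponentially small probability, every row has at least $(1-p)M/2$ unordered padding roots, and then $\max f_a=O(n^{-5})$. There are $O(n^2)$ rows, and $m=O(n^2\log n)$. By (7), an unordered bit is sealed with probability $1-o(1)$.

(iii) Let $\mathsf K_0$ be defined like $\mathsf K$, but without the term $D\mathsf G$. Apply Assumption 3 to the rows of $\mathsf{SA}+\mathsf E$ one at a time. Both $\mathsf K$ and $\mathsf K_0$ are then indistinguishable from a matrix with a uniform middle block, and hence from each other.

Both ensembles in (iii) can be sampled efficiently from the matrix alone, by simulating the cells and computing the marks from the true values. It therefore suffices to show that they are statistically close when $\mathsf K_0$ is used. Given $\mathsf K_0$, the uses are independent. So it is enough to bound the total variation distance for one use, averaged over $\mathsf K_0$, by $e^{-\Omega(n)}$.

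We use the generalized leftover hash lemma [Dodis et al., 2008, Lemmas 2.2 and 2.4] in the following form.

> Let $u$ have point masses at most $\pi_*$, and let $Y$ be a function of $u$ with at most $Q$ values. Let $h$ be an independent random map into $\mathbb Z_q$ under which any two distinct inputs collide with probability $1/q$. Then $(h,Y,h(u))$ is within total variation distance $\frac12\sqrt{qQ\pi_*}$ of $(h,Y,\text{uniform})$.

The two laws agree when the bit is unsealed. So condition on sealing, on the orders, on the recorded roots, and on $\mathsf A,\mathsf S,\mathsf E$. By (7), $\mathsf h$ remains uniform, the unordered coordinates of $v$ remain independent Bernoulli$(\mu)$, and $\zeta$ is independent of both. Moreover,

$$\mathsf c=(\mathsf K_0v\bmod q)+q(\zeta+P^{\rm obs}).$$

The record is therefore a randomized function of

$$Y=(\mathsf Au\bmod q,\ \mathsf Eu)\qquad\text{and}\qquad\mathsf h^\top u+x\bmod q.$$

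Outside an event of probability $e^{-\Omega(n)}$, (6) holds and at least $(1-p)m/2$ coordinates of $u$ are unordered. Then $Q\le q^nD^{n^2}$. Since $q=D^{C_0+1}$, for large $n$ we have

$$qQ\le D^{2n^2},\qquad\pi_*\le2^{-H_\mu(1-p)m/2}\le D^{-3n^2}.$$

The map $u\mapsto\mathsf h^\top u$ has the required collision probability, because the difference of two distinct binary vectors has a coordinate equal to $\pm1$. Hence, up to total variation distance $D^{-n^2/2}$, the variable $\mathsf h^\top u+x$ is uniform and independent of $(\mathsf h,Y,x)$. Under that ideal law, $x$ is independent of the key and the record, so replacing it by $x'$ changes nothing. ∎

### A.4 Proofs of Theorem 2(b) and Corollary 1

*Proof of Theorem 2(b).* Attach a cell to every side bit. The policy holds $\mathsf K$ and $\mathsf S$, and it orders all non-target nodes uniformly.

At time $t\ge3$, it recovers the side bits of time $t-2$ by Lemma 3(i) and draws their marks with private coins. It recovers each relevant source at time $t-2$ by thresholding the recorded sum of its relays at time $t-1$. It then applies the rule of Appendix A.2. If a decoding step returns an invalid value, it uses a default, and it always clips the propensity to $[p-\gamma,p+\gamma]$.

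This policy reads only the earlier chart and its private coins. It is therefore exactly ignorable, whether or not decoding succeeds. Some decoding error occurs with probability at most $n^{-\omega(1)}+kTe^{-\Omega(k^5)}$.

Let $\omega$ be the input formed from the true values and the marks of Appendix A.3. Let $\omega'$ be obtained by replacing each $x$ by $x'$. For every fixed $\mathsf K$, the law of $\omega'$ is ideal, by Lemma 3(ii). Jointly with $\mathsf K$, we now have

$$\text{chart under the policy}\ \approx\ \mathsf F(\omega)\ \approx\ \mathsf F(\omega')\ \approx\ \mathsf M(\omega')\ \approx\ \mathsf M(\omega).$$

The first step costs the probability of a decoding error. The second and fourth cost $n^{-\omega(1)}$ by Lemma 3(iii), since $\mathsf F$ and $\mathsf M$ are efficient and do not use $\mathsf S$. The third costs $\varepsilon(k,T)$ by Lemma 2.

Finally, $\mathsf M(\omega)$ is exactly the chart of the extended $\theta(\mathcal G',B)$ under the uniform policy. Enlarging $C$ absorbs the error in decoding the sources. ∎

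*Proof of Corollary 1.* Let $\mathcal H$ be a single pair. Given $n$, let $N_1$ be the size of the extended network with $k=n$. Put $T=T(N_1)$ and $k=\lceil(2/c)\log T\rceil$. For large $n$ we have $k\le n$, and $\varepsilon(k,T)\to0$. Pad the network with isolated, uniformly ordered roots until it has $N_1$ nodes.

For the first claim, take $\mathcal G=\emptyset$, $\mathcal G'=\mathcal H$ and $B=0$. The source-to-target coefficient is $0$ in one network and $\beta$ in the other. Its fan-out is $\rho k^5$.

For the second claim, take $\mathcal G=\mathcal G'$, and let $B$ have a single nonzero entry $c/\sqrt k$, off the diagonal. Targets have no outgoing edges at lag one, so the fan-out is zero.

In either case, compare the estimate with the midpoint of the two coefficient values. By Theorem 2(b), the two error probabilities of this test sum to at least $1-o(1)$. One of them exceeds $1/3$, and it still does for some fixed key. The unconditional statement follows in the same way from Theorem 2(a). ∎

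### A.5 Proof of Theorem 3

**Influences.** Fix the node $i$ and a time $t$ divisible by $L+1$. Consider the directed paths in the time-unrolled network that lead from a site $(u,l)$ to node $i$ at time $t$. Give a path with $h$ edges the weight $M_g^{h-1}\prod|\alpha|$, where the product runs over its edges. Let $I(u,l)$ be the total weight of the paths from $(u,l)$.

By Assumption 4, all paths with $h$ edges together weigh at most $\kappa^h/M_g$. With $I_*=1/(M_g(1-\kappa))$, this gives

$$\sum_{u,l}I(u,l)\le I_*,\qquad\sum_u\sum_{l>L}I(u,l)\le I_*\kappa^{L/d}. \tag{8}$$

Put $\eta'=m_g\eta/(12M_g)$. Choose $L\ge d$, and then $Z\ge2$, such that

$$I_*\kappa^{L/d}\le\eta',\qquad I_*\sqrt{\frac{2\log(2/(p_0\delta))}Z}\le\frac{\eta'}L,\qquad\frac{M_gI_*}Z\le\eta. \tag{9}$$

Let $S^*\in\mathcal S$ contain the $Z^l$ most influential sites at each lag $l\le L$, or all of them if there are fewer. Every other site at lag $l\le L$ has $I(u,l)\le I_*/Z^l$.

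Fix $(j,\tau)$, $b$ and $S'\in\mathcal S$, and put $S=S^*\cup S'\cup\{(j,\tau)\}$. Prescribe the value $b$ at $(j,\tau)$ and the value $0$ on the rest of $S$.

**The clamped process.** For $1\le l\le L+1$, define a function $\Phi_l$ of the values up to time $t-l$ as follows. Run the network forward from these values, holding the sites of $S$ with lag less than $l$ at their prescribed values. Let $\Phi_l$ be the expected predictor of node $i$ at time $t$. In particular, $\Phi_1=w_t^\top\theta_i$.

Changing one argument of $\Phi_l$, at a site $(u,l')$, changes its value by at most $I(u,l')$. To see this, couple the two runs with common uniform variables. The probability of disagreement at an unclamped site is at most $M_g$ times the $|\alpha|$-weighted sum of the disagreement probabilities of its parents. Unrolling this inequality gives a sum over a subset of the paths that define $I(u,l')$.

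Let $\varphi_b\in J$ be the value of $\Phi_{L+1}$ at the zero history. By (8) and (9),

$$|\Phi_{L+1}-\varphi_b|\le\eta'. \tag{10}$$

Now change the clamp at $(j,\tau)$ from $0$ to $1$. The direct term of the predictor changes by exactly $\alpha_{ij\tau}$. Every other contributing path first steps to a site outside $S$, whose influence is at most $I_*/Z$. The same coupling therefore gives

$$|\varphi_1-\varphi_0-\alpha_{ij\tau}|\le M_gW_{j\tau}I_*/Z\le\eta W_{j\tau}. \tag{11}$$

**Selection bias.** For $1\le l\le L$, let $E_l$ be the event that all sites of $S$ at lag $l$ are recorded with their prescribed values. Let $E_0$ be the event that node $i$ is recorded at time $t$, and put $E=\bigcap_{l=0}^LE_l$.

**Lemma 4.** *Under every policy, $\big|\mathbb E[y_t^{(i)}\mid\mathcal F_{t-L-1},E]-g(\varphi_b)\big|\le2M_g\eta'$.*

*Proof.* Orders and values at the same time are independent given the past. So, given $\mathcal F_{t-l-1}$ and $E_l$, the values at lag $l$ outside $S$ are independent and have their usual probabilities. The difference $D_l=\Phi_l-\Phi_{l+1}$ is a centered function of these values. Its squared bounded differences sum to at most $I_*^2/Z^l$.

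Let $\mathbb Q_l=\mathbb P(\,\cdot\mid\mathcal F_{t-L-1},E_L,\dots,E_l)$. The bounded differences inequality [McDiarmid, 1989], averaged over the earlier history, gives

$$\mathbb E_{\mathbb Q_l}e^{s|D_l|}\le2\exp\!\big(s^2I_*^2/(8Z^l)\big),\qquad s>0.$$

The later events $E_{l-1},\dots,E_0$ involve at most $2+2\sum_{1\le l'<l}Z^{l'}\le4Z^{l-1}$ tests. Their intersection therefore has $\mathbb Q_l$-probability at least $(p_0\delta)^{4Z^{l-1}}$.

Conditioning on that intersection multiplies the last bound by at most $(p_0\delta)^{-4Z^{l-1}}$. Jensen's inequality and optimization over $s$ yield

$$\mathbb E\big[\,|D_l|\ \big|\ \mathcal F_{t-L-1},E\big]\le I_*\sqrt{\frac{2\log(2/(p_0\delta))}Z}\le\frac{\eta'}L.$$

Sum over $l$ and use (10). The conditional expectation of $|w_t^\top\theta_i-\varphi_b|$ is then at most $2\eta'$. Finally, $y_t^{(i)}$ is independent of its order given $\mathcal F_{t-1}$, and $g$ is $M_g$-Lipschitz. ∎

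**Sampling error.** In each block of length $L+1$, the event $E$ has conditional probability at least $q_0=(p_0\delta)^{4Z^L}$. Let $\bar q\ge q_0$ be the average of these conditional probabilities over the blocks, and put $\xi=q_0\min(1,M_g\eta')/2$.

By the Azuma–Hoeffding inequality, the block averages of $\mathbf 1_E$ and of $\mathbf 1_Ey_t^{(i)}$ are both within $\xi$ of the averages of their conditional means, except with probability $4\exp(-2\xi^2\lfloor T/(L+1)\rfloor)$. By Lemma 4, the empirical mean that defines $\hat\varphi_b$ then differs from $g(\varphi_b)$ by at most

$$\frac{2\xi+2M_g\eta'\bar q}{\bar q-\xi}\le6M_g\eta'.$$

After clipping and inverting, $|\hat\varphi_b-\varphi_b|\le6M_g\eta'/m_g=\eta/2$.

There are $N^{O(1)}$ choices of $(i,j,\tau,b,S')$. A union bound and (11) show that, when $T\ge C\log(2N/\epsilon)$, with probability at least $1-\epsilon$,

$$\big|\hat\varphi_1(S^*\cup S')-\hat\varphi_0(S^*\cup S')-\alpha_{ij\tau}\big|\le\eta(1+W_{j\tau})$$

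for all $i,j,\tau$ and all $S'\in\mathcal S$.

Choosing $S^*$ in the minimum of (3) gives the upper bound on $\hat\alpha_{ij\tau}$. Choosing $S^*$ in the maximum gives the lower bound. The running time follows from $|\mathcal S|=N^{O(1)}$. ∎
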